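\documentclass[preprint,amsmath,amssymb]{revtex4}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Identification of analytic phase response curves from stationary phase differences in the averaged model of impulse-driven oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Uncoupled oscillators that share a train of random impulses reach a stationary distribution of phase differences, which an averaged Frobenius-Perron equation predicts from the phase response curve (PRC). We ask whether this prediction can be reversed. For impulses of a single kind, we prove that the distributions over any range of intensities of the independent noise determine a real-analytic periodic PRC among all such curves, up to shifts and a reflection, provided that the impulses have a dead time or the phase map has positive slope. Examples show that one noise intensity does not suffice. The conclusion also fails for infinitely differentiable PRCs, where pairs need not even determine the statistics of three oscillators.
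\end{abstract}

\maketitle

\section{Introduction}

A shared fluctuating input can bring uncoupled dynamical units into step. The effect has been observed in neurons~\cite{Mainen}, lasers~\cite{Uchida} and electrical oscillators~\cite{AN1}. For limit-cycle oscillators it is explained by phase reduction~\cite{Teramae,Goldobin,Nakao05}, in which an oscillator is represented by its phase response curve (PRC) $G(\phi)$, the shift caused by an impulse received at phase $\phi$~\cite{Winfree}.

Arai and Nakao~\cite{AN} derived an averaged equation that gives, from the PRC, the stationary distribution $U_D(\xi)$ of the phase difference $\xi$ of two oscillators subject to common impulses and independent noise of intensity $D$. They confirmed it by simulations at several values of $D$, and remarked that a pair is enough to understand a population. Later work has optimized the PRC for synchrony~\cite{Hata}, designed synchronization patterns under Gaussian drive~\cite{Kurebayashi}, and analyzed rigorously the pair dynamics of non-invertible random circle maps~\cite{GHL}.

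However, these results do not say how much of the PRC survives in $U_D$. Standard methods of measuring a PRC use time-resolved records of the input and the response~\cite{Galan,Cestnik}. A histogram of phase differences contains neither the impulse times nor the phases at which the impulses arrived. For weak Gaussian white drive, it depends only on the power spectrum of the phase response~\cite{NAK}, so the shape of the response is lost. Uniqueness from stationary densities has been studied for the coefficients of diffusions~\cite{Liu,Schwank}, where the stationarity equation is local and linear in the unknown. For the PRC it is neither.

In this paper, we show that impulses retain the information that Gaussian drive loses. Within the averaged model, if the impulses have a dead time or $1+G'>0$, the distributions $U_D$ determine an analytic periodic PRC, among such curves, up to shifts and a reflection. With a dead time, the impulses may be arbitrarily strong and may synchronize or desynchronize the oscillators. We first express $U_D$ through a Markov chain on Fourier modes. We then recover the symmetrized transition probability from the stationary distributions, which is the main step. Finally we recover the PRC by adapting an idea from the covariogram problem of convex geometry~\cite{BSV,AB}. Two constructions show that neither analyticity nor the variation of $D$ can be dropped.

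\section{Theory}

\subsection{Averaged equation for the phase difference}

We measure phases modulo $1$. All impulses have the same intensity and direction, the PRC is a real function with $G(\phi+1)=G(\phi)$, and $f(\phi)=\phi+G(\phi)$ is the phase map. The phases just before the $n$-th impulse obey
\begin{equation}\label{map}
\phi_i^{(n+1)}=f(\phi_i^{(n)})+\vartheta^{(n)}+\gamma_i^{(n)}.
\end{equation}
Given the inter-impulse interval $\tau^{(n)}$, the $\gamma_i^{(n)}$ are independent centered Gaussians of variance $D\tau^{(n)}$. Our $D$ is the phase diffusion constant, called $\epsilon^2$ in Ref.~\cite{AN}. The averaging of Ref.~\cite{AN} amounts to taking the common advance $\vartheta^{(n)}$ uniform on the circle and independent of everything else. All our results concern this averaged model.

The intervals are independent with a known common law, and we assume $\langle\tau^{-1/2}\rangle<\infty$. This allows exponential intervals. We say that there is a \emph{dead time} if $\tau_0=\operatorname{ess\,inf}\tau>0$. This includes the constant value $\tau=\tau_P$ that Ref.~\cite{AN} inserts in the noise variance to compute its theoretical curves.

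The difference $\xi=\phi_1-\phi_2$ is a Markov chain. An impulse acts on a periodic observable $h$ by
\begin{equation}\label{P}
(\cP h)(\xi)=\int_0^1 h\bigl(f(\psi+\xi)-f(\psi)\bigr)\,d\psi ,
\end{equation}
and the noise then adds to $\xi$ a Gaussian of variance $2D\tau$. A change of variables shows that $\cP$ is unchanged if $G$ is replaced by
\begin{equation}\label{equiv}
G(\phi+c)+c'\qquad\text{or}\qquad -G(c-\phi)+c',
\end{equation}
with constants $c,c'$. We call these PRCs \emph{equivalent} to $G$. Quantities belonging to a second PRC $\tilde G$ will carry a tilde.

\medskip\noindent
\textbf{Theorem.} \emph{Let $G$ and $\tilde G$ be real-analytic periodic PRCs. Assume that there is a dead time, or that $1+G'>0$ everywhere. Let $\mathcal D\subset(0,\infty)$ have an accumulation point in $(0,\infty)$. Then $U_D=\tilde U_D$ for all $D\in\mathcal D$ if and only if $\tilde G$ is equivalent to $G$.}
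\medskip

Only the product $D\tau$ enters the model, so one may rescale the impulse intervals instead of varying the noise. The proof occupies Secs.~\ref{sec:fourier}--\ref{sec:prc}.

\subsection{Fourier representation of the stationary distribution}\label{sec:fourier}

In this subsection $G$ need only be measurable. Write $e_k(x)=e^{2\pi ikx}$ and define
\begin{equation}
F_{kj}=\int_0^1 e_k(f(x))\,e_{-j}(x)\,dx,\qquad
B_{kj}=|F_{kj}|^2,\qquad
R_k=\bigl\langle e^{-4\pi^2k^2D\tau}\bigr\rangle .
\end{equation}
Parseval's identity gives
\begin{equation}\label{PB}
\cP e_k=\sum_j B_{kj}e_j,\qquad \sum_jB_{kj}=1 .
\end{equation}
Thus $B$ is the transition matrix of a Markov chain on the integers. The state $0$ is absorbing, and $B_{-k,-j}=B_{kj}$. The factors $R_k$ decrease with $|k|$ and satisfy $\sum_kR_k\le 1+\langle(4\pi D\tau)^{-1/2}\rangle$. In particular, $|k|R_k$ is bounded for each $D$.

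By Eq.~(\ref{PB}), $\cP$ preserves continuity, so $\xi$ has a stationary distribution. Its coefficients $u_k=\langle e_k(\xi)\rangle$ satisfy
\begin{equation}\label{stat}
u_0=1,\qquad u_k=R_k\sum_jB_{kj}u_j .
\end{equation}
Since $R_k\le R_1<1$ for $k\ne0$, this is a contraction in the supremum norm. It has a unique bounded solution, which is even in $k$. Iteration gives, for $k\neq0$,
\begin{equation}\label{path}
u_k=\sum_{\text{paths}}\ \prod_{i=0}^{n-1}R_{k_i}B_{k_ik_{i+1}},
\end{equation}
where the sum runs over all finite paths $k=k_0,k_1,\dots,k_n=0$ that reach $0$ only at the last step. The products of the $B$'s alone sum to at most $1$.

It follows that $0\le u_k\le R_k$ and that $u_k$ is nonincreasing in $D$. The stationary density is the continuous function
\begin{equation}\label{U}
U_D(\xi)=\sum_k u_k(D)\cos 2\pi k\xi .
\end{equation}
Moreover, $|R_k|\le1$ for $\operatorname{Re}D>0$, so Eq.~(\ref{path}) converges uniformly there and $u_k$ is holomorphic. Hence equality of $U_D$ and $\tilde U_D$ on $\mathcal D$ implies equality for all $D>0$. Finally, Eq.~(\ref{stat}) gives
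\begin{equation}\label{largeD}
B_{k0}=\lim_{D\to\infty}u_k/R_k .
\end{equation}

\subsection{The synchronized peak and the period of the PRC}\label{sec:peak}

Because $u_k\ge0$, the global maximum of $U_D$ is at $\xi=0$, and it is isolated unless $U_D\equiv1$. The dip at $\xi=0$ suggested in Ref.~\cite{AN} for irregular PRCs therefore cannot occur in the averaged model. We need two finer facts. In both, $G$ is nonconstant and of class $C^2$.

\emph{(i) The peak diverges: $U_D(0)=\sum_ku_k\to\infty$ as $D\to0$.}

Let $b_j=\sum_kB_{kj}$. If $f'>0$, put $g=f^{-1}$. Then
\begin{equation}\label{w}
F_{kj}=\int_0^1e_k(y)\,w_j(y)\,dy,\qquad w_j(y)=g'(y)\,e_{-j}(g(y)).
\end{equation}
Hence $b_j=\int_0^1g'^2\,dy>1$ for all $j$, since $g'$ is nonconstant with mean $1$.

Otherwise $f'$ has a zero. The image of Lebesgue measure under $f$ then gives mass at least $\mathrm{const}\cdot\sqrt\delta$ to the arc of small length $\delta$ centered at the critical value. A square-integrable density would give $o(\sqrt\delta)$. The $F_{k0}$ are the Fourier coefficients of this measure, so
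\begin{equation}\label{b0}
b_0<\infty\quad\Longleftrightarrow\quad f'>0\ \text{everywhere}.
\end{equation}

The limits $u_k^0=\lim_{D\to0}u_k$ satisfy $u_k^0=\sum_jB_{kj}u_j^0$. Summing over $k$ gives $\sum_ku_k^0=\sum_jb_ju_j^0$. Since $u_0^0=1$, the sum is infinite in both cases. This proves (i), whatever the sign of the Lyapunov exponent.

\emph{(ii) If the least period of $G$ is $1/m$, then $u_k>0$ exactly when $m$ divides $k$.}

The periodicity gives $B_{kj}=0$ unless $k\equiv j\pmod m$, so $u_k=0$ unless $m$ divides $k$. The rescaled PRC $mG(\phi/m)$ has least period $1$ and matrix $B_{mk,mj}$. Its $k$-th stationary coefficient at intensity $m^2D$ is therefore $u_{mk}(D)$. It remains to treat $m=1$, for which we use a contraction argument of a kind familiar from group actions on the circle~\cite{Margulis}.

Let $\mathcal Z=\{k:u_k=0\}$, and let $\mathcal M$ be the weakly compact set of probability measures $\mu$ with $\int e_k\,d\mu=0$ for all $k\in\mathcal Z$. It contains Lebesgue measure. By Eq.~(\ref{stat}), $F_{kj}=0$ for $k\in\mathcal Z$ and $j\notin\mathcal Z$. The series $e_k\circ f=\sum_jF_{kj}e_j$ converges uniformly, so $\mathcal M$ is invariant under the semigroup $\mathcal S$ generated by $f$ and the rotations.

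Any two points $x_0,x_1$ can be brought arbitrarily close by $\mathcal S$. To see this, let $\Xi$ be the closure in the circle of $\{\Phi(x_1)-\Phi(x_0):\Phi\in\mathcal S\}$. If $\xi\in\Xi$, then $\xi+G(\psi+\xi)-G(\psi)\in\Xi$ for all $\psi$. Suppose $0\notin\Xi$, and take the least element $\xi\in(0,1)$. The continuous function $G(\psi+\xi)-G(\psi)$ has mean zero and is not identically zero. It thus takes arbitrarily small negative values, contradicting the choice of $\xi$.

Now let $\alpha$ be the maximum of $\mu(\{0\})$ over $\mathcal M$, which is attained by upper semicontinuity. Since $f'$ is nonconstant with mean $1$, there is a closed arc of some length $\delta>0$ on which $\max|f'|<1$. By repeatedly rotating into this arc and applying $f$, we can map any closed arc of length $\delta$ into arbitrarily small neighborhoods of $0$. Passing to a weak limit shows that every $\mu\in\mathcal M$ gives such an arc mass at most $\alpha$.

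If $\alpha<1$, a maximizing measure has a point $x_1\neq0$ in its support. Bringing $x_1$ and $0$ within $\delta/4$ of each other produces an arc of length $\delta$ with mass greater than $\alpha$, which is impossible. Hence $\alpha=1$. The point mass at $0$ lies in $\mathcal M$, so $\mathcal Z$ is empty. This proves (ii).

For constant $G$ we have $U_D\equiv1$. The distributions therefore show whether $G$ is constant, and if it is not, they determine $m$. After rescaling, we may assume that $G$ and $\tilde G$ both have least period $1$.

\subsection{Transition probability from the stationary distributions}\label{sec:kernel}

Let $G,\tilde G$ be as in the Theorem, with equal distributions. Subtracting their stationary equations gives
\begin{equation}\label{key}
\sum_j(B_{kj}-\tilde B_{kj})\,u_j(D)=0\qquad\text{for all $k$ and all $D>0$.}
\end{equation}
We deduce that
\begin{equation}\label{even}
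\cP h=\tilde\cP h\qquad\text{for every even continuous periodic $h$.}
\end{equation}
The argument uses small noise when $f'>0$, and large noise when $f'$ has a zero.

\emph{Phase maps with positive slope.} By Eqs.~(\ref{largeD}) and (\ref{b0}), $\tilde f'>0$ as well. Equation~(\ref{w}) gives
\begin{equation}
\sum_k(2\pi k)^{2n}B_{kj}=\int_0^1\bigl|w_j^{(n)}(y)\bigr|^2dy .
\end{equation}
The derivative $w_j^{(n)}$ is $e_{-j}(g)$ times a polynomial of degree $n$ in $ij$ with real, $y$-dependent coefficients. The right side is thus an even polynomial in $j$ of degree $2n$. The Cauchy-Schwarz inequality now gives $\sum_k|k|^nB_{kj}\le C_n(1+|j|)^n$. Since $|k|R_k$ is bounded, Eq.~(\ref{stat}) yields
\begin{equation}
\sum_k|k|^{n+1}u_k\le C_{n,D}\sum_j(1+|j|)^nu_j .
\end{equation}
By induction from $\sum_ku_k<\infty$, all these sums are finite.

We may therefore multiply Eq.~(\ref{key}) by $k^{2n}$ and sum over $k$, obtaining
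\begin{equation}\label{pn}
\sum_jp_n(j)\,u_j(D)=0,\qquad p_n(j)=\sum_kk^{2n}(B_{kj}-\tilde B_{kj}).
\end{equation}
If the even polynomial $p_n$ were nonzero, it would have a fixed sign and be bounded away from zero for all but finitely many $j$. Because $0\le u_j\le1$, fact (i) would then make the first sum in Eq.~(\ref{pn}) diverge as $D\to0$. Hence $p_n=0$ for every $n\ge0$.

For fixed $j$, the functions $w_j$ and $\tilde w_j$ are analytic, so $B_{kj}$ and $\tilde B_{kj}$ decay exponentially in $k$. The function $\sum_k(B_{kj}-\tilde B_{kj})\cos2\pi k\xi$ is thus analytic, and all its derivatives vanish at $0$. It follows that $B_{kj}+B_{-k,j}=\tilde B_{kj}+\tilde B_{-k,j}$. This is Eq.~(\ref{even}) for $h=\cos2\pi k\xi$, and uniform approximation gives the general case.

\emph{Phase maps with a critical point.} Here there is a dead time. We first show that every high mode can jump to a low one: there is an $L$ such that, for all large $k$,
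\begin{equation}\label{low}
B_{kj}>0\quad\text{for some } |j|\le L .
\end{equation}
The analytic map $f$ has finitely many critical points on the circle. Fix one, $x_*$, and put
\begin{equation}
T(x)=\prod_{x'\ne x_*}\bigl(e_1(x)-e_1(x')\bigr)^M ,
\end{equation}
where $x'$ runs over the others and $M$ is the largest order of a zero of $f'$. Then $T(x_*)\ne0$, and $T/f'$ is smooth away from $x_*$.

Split $\int_0^1T(x)e_k(f(x))\,dx$ with a smooth cutoff around $x_*$. The outer part is $O(1/k)$ by integration by parts. Near $x_*$ there is a coordinate $z$ in which $f=f(x_*)\pm z^r$, with $r\ge2$. By stationary phase~\cite{Stein}, for smooth compactly supported $A$,
\begin{equation}
\lim_{t\to\infty}t^{1/r}\left|\int A(z)e^{\pm itz^r}dz\right|
=2\Gamma(1+1/r)\,|A(0)|\times
\begin{cases}1,&r\text{ even},\\ \cos(\pi/2r),&r\text{ odd}.\end{cases}
\end{equation}
The inner part is thus of exact order $k^{-1/r}$, and the whole integral is nonzero for large $k$. It is a linear combination of the $F_{kj}$ with $|j|\le\deg T$, which proves Eq.~(\ref{low}).

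Assign to a path in Eq.~(\ref{path}) the cost $\sum_ik_i^2$. Let $d_k$ be the least cost of a path of positive weight from $k$ to $0$, with $d_0=0$. By (ii), every $d_k$ is a finite integer. By Eq.~(\ref{low}),
\begin{equation}
k^2\le d_k\le k^2+\max_{|j|\le L}d_j
\end{equation}
for large $k$. Hence there is a $J\ge1$ such that $d_J<d_{J+1}<\cdots$.

Put $q=e^{-4\pi^2\tau_0D}$. For each $\eta>0$ we have
\[
\mathrm{Prob}\{\tau\le(1+\eta)\tau_0\}\,q^{(1+\eta)k^2}\le R_k\le q^{k^2}.
\]
Use the upper bound on all paths, and the lower bound with $\eta=1/(2d_k)$ on a cheapest path. This gives
\begin{equation}\label{rates}
c_k\,q^{d_k+1/2}\le u_k\le q^{d_k}\qquad(k\ge1),
\end{equation}
with $c_k>0$ independent of $D$.

Let $\mathcal N$ be the linear span of the functions
\begin{equation}
(\cP-\tilde\cP)\cos2\pi k\xi=\sum_j(B_{kj}-\tilde B_{kj})\cos2\pi j\xi,\qquad k\ge0 .
\end{equation}
Each $v\in\mathcal N$ is analytic, by Eq.~(\ref{P}). Its expansion $v=\sum_{j\ge0}v_j\cos2\pi j\xi$ converges absolutely, and Eq.~(\ref{key}) gives $\sum_jv_ju_j(D)=0$ for all $D$. Suppose that its first nonzero coefficient $v_l$ has $l\ge J$. Then Eq.~(\ref{rates}) implies
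\begin{equation}
|v_l|\,c_l\,q^{d_l+1/2}\le q^{d_l+1}\sum_{j>l}|v_j| ,
\end{equation}
which fails as $q\to0$. Thus $v$ is determined by $v_0,\dots,v_{J-1}$, and $\mathcal N$ has finite dimension.

In particular, $\mathcal N$ is closed under uniform limits. So $(\cP-\tilde\cP)h$ lies in $\mathcal N$, and is analytic, for every even \emph{continuous} $h$. If $h$ is constant near $0$, this function vanishes near $\xi=0$, because $f$ and $\tilde f$ are Lipschitz. It therefore vanishes everywhere. Such $h$ are uniformly dense among even continuous functions, and Eq.~(\ref{even}) follows.

\subsection{PRC from the transition probability}\label{sec:prc}

Apply Eq.~(\ref{even}) to the periodic function that equals $y^{2n}$ for $|y|\le1/2$. For small $\xi$ it gives
\begin{equation}\label{moments}
\int_0^1[f(\psi+\xi)-f(\psi)]^{2n}d\psi=\int_0^1[\tilde f(\psi+\xi)-\tilde f(\psi)]^{2n}d\psi .
\end{equation}
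Both sides are analytic in $\xi$, so they agree for all real $\xi$. For uniform $\psi$, the absolute values of the two bounded increments thus have the same law. Adding a large integer to $\xi$ adds that integer to both increments and makes them positive. We conclude that
\begin{equation}\label{incr}
G(\psi+\xi)-G(\psi)\ \text{ and }\ \tilde G(\psi+\xi)-\tilde G(\psi)\ \text{ have the same law for each $\xi$.}
\end{equation}

Equation~(\ref{incr}) says that the two graphs have the same autocorrelation. Bianchi, Segala and Vol\v{c}i\v{c}~\cite{BSV} recovered, from the autocorrelation of a smooth plane convex body, the unordered pair of curvatures at two points with parallel tangents. We follow this idea near the extrema of $G$, allowing them to be multiple and degenerate.

Let $a$ run over the finitely many global maximum points of $G$, and $b$ over the global minimum points. The function $\max_\psi[G(\psi+\xi)-G(\psi)]$ is largest exactly at the points $\xi_0=a-b$. By Eq.~(\ref{incr}), $\tilde G$ gives the same set of points. Choose a smooth periodic function $\ell(\xi)$ that equals $\xi-\xi_0$ near each of them. Again by Eq.~(\ref{incr}), the integral
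\begin{equation}\label{I}
I(s,t)=\int_0^1\!\!\int_0^1\exp\bigl\{t\,[G(x)-G(y)-s\,\ell(x-y)]\bigr\}\,dx\,dy
\end{equation}
is the same for $G$ and $\tilde G$.

For small $s$, the expression in square brackets attains its maximum only in small squares around the points $(a,b)$. In such a square it equals
\begin{equation}
[G(x)-s(x-a)]+[-G(y)+s(y-b)] .
\end{equation}
By analyticity, $G''<0$ in a punctured neighborhood of $a$, and $G''>0$ in one of $b$. For $s$ in a small interval $(0,s_0)$, the two terms therefore have unique nondegenerate maxima at points $x_a(s)$ and $x_b(s)$ where $G'=s$. The maximum values $L_a(s)$ and $L_b(s)$ are analytic, with
\begin{equation}\label{L}
L_a'=a-x_a,\quad L_b'=x_b-b,\quad L_a''=\frac1{|G''(x_a)|},\quad L_b''=\frac1{G''(x_b)} .
\end{equation}

Distinct maximum points give distinct functions $L_a$. Indeed, if $L_a=L_{a'}$ on an interval, Eq.~(\ref{L}) gives $G'(x+a'-a)=G'(x)$ on an interval, and hence everywhere. Then $G(x+a'-a)-G(x)$ is a constant of mean zero, so $a'-a$ is a period and $a'=a$ on the circle. The same holds for the $L_b$, and for $\tilde G$.

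We can thus find an interval of $s$ on which one $L_a$ strictly exceeds the others, and likewise one $L_b$, one $\tilde L_{\tilde a}$ and one $\tilde L_{\tilde b}$. There Laplace's method gives
\begin{equation}
I(s,t)\sim\frac{2\pi}{t}\sqrt{L_a''L_b''}\;e^{t(L_a+L_b)}\qquad(t\to\infty).
\end{equation}
Comparison of the exponents and prefactors for $G$ and $\tilde G$ yields
\begin{equation}
L_a''+L_b''=\tilde L_{\tilde a}''+\tilde L_{\tilde b}'',\qquad
L_a''L_b''=\tilde L_{\tilde a}''\tilde L_{\tilde b}'' .
\end{equation}
Hence $(\tilde L_{\tilde a}''-L_a'')(\tilde L_{\tilde a}''-L_b'')=0$, and one of the two analytic factors vanishes identically.

In the first case, Eq.~(\ref{L}) gives $\tilde x_{\tilde a}=x_a-c$ for a constant $c$, so $\tilde G'(x)=G'(x+c)$ on an interval. In the second, $\tilde x_{\tilde a}=c-x_b$, so $\tilde G'(x)=G'(c-x)$ on an interval. Analytic continuation and integration give Eq.~(\ref{equiv}). This completes the proof of the Theorem.

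\subsection{Finite data and type 0 resetting}

We give two extensions. Both assume a dead time.

\emph{For almost every choice of $4n+1$ points $(D_i,\xi_i)$, the numbers $U_{D_i}(\xi_i)$ determine, up to equivalence, every PRC among the trigonometric polynomials of degree at most $n$.}

We use the following theorem of Sontag (Ref.~\cite{Sontag}, Theorem~2). Let $\beta(p,z)$ be a real-analytic function on a product of connected analytic manifolds, where $p$ has dimension $r$. For almost every $(z_1,\dots,z_{2r+1})$, any two parameters $p$ that give the same values at all $z_i$ give the same value at every $z$.

Take for $p$ the $2n$ nonconstant real Fourier coefficients of $G$, and let $z=(D,\xi)$. By our Theorem, we only need to check that $U_D(\xi)$ is jointly analytic in $(p,z)$. For complex $p$, define $B_{kj}=F_{kj}F_{-k,-j}$. If $|\operatorname{Im}G|\le\eta$, Parseval's identity and the Cauchy-Schwarz inequality give $\sum_j|B_{kj}|\le e^{4\pi|k|\eta}$. Also $|R_k|\le\exp(-4\pi^2k^2\tau_0\operatorname{Re}D)$. Near any real $(p,D)$ with $D>0$, we thus have $|R_k|\sum_j|B_{kj}|\le\rho^{|k|}$ for some $\rho<1$. The iteration of Eq.~(\ref{stat}) from $u_k=\delta_{k0}$ then converges uniformly to holomorphic functions with $|u_k|\le\rho^{|k|}$. Hence Eq.~(\ref{U}) is jointly analytic.

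Very strong impulses can give type 0 resetting~\cite{Winfree}, in which $f$ itself is periodic. Consider analytic periodic maps $f$ with exactly one global maximum point $a$ and one global minimum point $b$ on the circle, not half a cycle apart. \emph{Within this class, the distributions for $D\in\mathcal D$ determine $f$ up to $f(\phi)\mapsto\pm f(\pm\phi+c)+c'$, with independent signs.}

Section~\ref{sec:fourier} applies unchanged. The proof of (ii) gives $u_k>0$ for all $k$: the map contracts near a critical point, and any two points can be merged because $f(\psi+\xi)-f(\psi)$ has a zero. The critical-point argument then gives Eqs.~(\ref{even}) and (\ref{moments}).

The law of $|f(\psi+\xi)-f(\psi)|$ is thus known for each $\xi$, and so is the pair $\pm\xi_0$, where $\xi_0=a-b$. Replacing $\tilde f$ by $-\tilde f$ if necessary, we may assume $\tilde a-\tilde b=\xi_0$. In Eq.~(\ref{I}), replace $G(x)-G(y)$ by $|f(x)-f(y)|$, and restrict $x-y$ to a small arc around $\xi_0$ that excludes $-\xi_0$. Only the square around $(a,b)$ contributes at leading order, and the rest of Sec.~\ref{sec:prc} applies with $f$ in place of $G$.

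\section{Examples}

\subsection{A single noise intensity}

Assume a dead time and fix $D$. We construct infinitely many inequivalent analytic PRCs, as weak as desired, with exactly the same $U_D$.

Let $\sigma_k=e^{-|k|}/(1+k^2)$. Since $1+k^2\le2[(1+j^2)+(1+(k-j)^2)]$, we have
\[
\sum_j\sigma_j\sigma_{k-j}\le K\sigma_k,\qquad K=4\sum_j(1+j^2)^{-1}.
\]
The norm $\|h\|=K\sup_k|\hat h_k|/\sigma_k$, where $\hat h_k$ are the Fourier coefficients, therefore satisfies $\|h_1h_2\|\le\|h_1\|\,\|h_2\|$.

Choose \emph{arbitrary} angles $\theta_1,\theta_2,\dots$. For amplitudes $a_k\in[0,1]$ and small $\eta>0$, define an analytic phase map by
\begin{equation}
f^{-1}(y)=y+\eta v(y),\qquad
v(y)=\sum_{k\ge1}\frac{a_k\sigma_k}{\pi k}\sin(2\pi ky-\theta_k).
\end{equation}
Here $\|v\|,\|v'\|\le K$. Equation~(\ref{w}) gives $F_{k0}=\eta a_k\sigma_ke^{i\theta_k}$ for $k\ge1$, and
\begin{equation}
F_{kj}-\delta_{kj}=\int_0^1e_{k-j}(y)\bigl[(1+\eta v')e^{-2\pi ij\eta v}-1\bigr]dy .
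\end{equation}
For $j\ne0$, expansion of the exponential bounds the norm of the bracket by $e^{8K\eta|j|}-1$. Hence $\sigma_j|F_{kj}-\delta_{kj}|\le\sigma_k(e^{8K\eta|j|}-1)$. Put
\begin{equation}
S_k=\sigma_k^{-2}\sum_{j\ne0}R_j\sigma_j^2B_{kj}\qquad(k\ge1).
\end{equation}
Minkowski's inequality gives
\begin{equation}
\sqrt{S_k}\le\sqrt{R_1}+\Bigl[\sum_jR_j\bigl(e^{8K\eta|j|}-1\bigr)^2\Bigr]^{1/2}.
\end{equation}
Since $R_j\le q^{j^2}$, the right side is less than $1$ for small $\eta$. It does not depend on $k$, the angles or the amplitudes.

The map $(a_k)\mapsto(\sqrt{1-S_k})$ sends the compact convex set $[0,1]^{\mathbb N}$ into itself, and it is continuous in the product topology by dominated convergence. By the Schauder-Tychonoff theorem it has a fixed point, at which $a_k>0$ and $a_k^2+S_k=1$. This identity says that $u_k=\eta^2R_k\sigma_k^2$, $k\ne0$, solves Eq.~(\ref{stat}). By uniqueness,
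\begin{equation}
U_D(\xi)=1+2\eta^2\sum_{k\ge1}R_k\sigma_k^2\cos2\pi k\xi
\end{equation}
for every choice of the angles.

The equivalences (\ref{equiv}) change the arguments of the $F_{k0}$ only by $\theta_k\mapsto\pm\theta_k+k\cdot\mathrm{const}$, with one sign for all $k$. The choices with $\theta_1=0$ and $\theta_k\in(0,\pi)$ for $k\ge2$ are therefore pairwise inequivalent. One histogram can thus leave infinitely many parameters of the PRC free.

\subsection{Smooth PRCs and three oscillators}

For $N$ oscillators, Eq.~(\ref{map}) has a unique stationary law, because its transition density is bounded below. The shifts in Eq.~(\ref{equiv}) leave this law unchanged, and the reflection replaces every $\phi_i$ by $-\phi_i$. Under the assumptions of the Theorem, pairs therefore determine the stationary law of any population up to reflection. This gives a precise form to the remark in Ref.~\cite{AN}. We now show that it fails for $C^\infty$ PRCs, using the classical device of reflecting one factor of a convolution~\cite{RS}.

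Let $\chi\ge0$ be a nonzero, even, smooth periodic bump supported in $|\phi|<1/14$ modulo $1$, and set
\begin{equation}
G_\pm(\phi)=\eta\sum_{l\in\{1,2,4\}}\chi(\phi\mp l/7).
\end{equation}
For small $\eta>0$, both phase maps have positive slope. The three bumps are disjoint, so $F^\pm_{kj}=\delta_{kj}+A_{\pm(k-j)}\beta_{kj}$, where
\begin{equation}
A_n=\sum_{l\in\{1,2,4\}}e_n(l/7),\qquad
\beta_{kj}=\int_0^1\bigl[e_k(\eta\chi(x))-1\bigr]e_{k-j}(x)\,dx .
\end{equation}
The diagonal entries coincide. The other entries have equal moduli, because $A_{-n}=\overline{A_n}$. Thus $B^+=B^-$, and the two PRCs give the same $U_D$ for every $D$.

For three oscillators, every nonconstant Fourier coefficient of the stationary law is bounded by $\langle e^{-2\pi^2D\tau}\rangle$. The law thus tends weakly to the uniform one as $D\to\infty$. Applying Eq.~(\ref{map}) once gives
\begin{equation}\label{three}
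\bigl\langle\cos2\pi(\phi_1+\phi_2-2\phi_3)\bigr\rangle
=\bigl\langle e^{-12\pi^2D\tau}\bigr\rangle
\Bigl[\operatorname{Re}\bigl(F_{10}^2\overline{F_{20}}\bigr)+o(1)\Bigr].
\end{equation}
We have $A_1=A_2=(-1+i\sqrt7)/2$ and $\beta_{k0}=2\pi ik\eta\hat\chi_k+O(\eta^2)$. The support of $\chi$ ensures $\hat\chi_1,\hat\chi_2>0$. Hence
\begin{equation}
\operatorname{Re}\bigl[(F^\pm_{10})^2\overline{F^\pm_{20}}\bigr]
=\mp16\sqrt7\,\pi^3\eta^3\hat\chi_1^2\hat\chi_2+O(\eta^4).
\end{equation}
For fixed small $\eta$ and large $D$, the correlation (\ref{three}) has opposite signs for $G_+$ and $G_-$. It is invariant under rotation and reflection, so the two PRCs are inequivalent. No pair distinguishes these two populations, but a triple does.

\section{Comparison with Gaussian drive}

For a weak common Gaussian white noise of intensity $D_c$, acting through a phase sensitivity function $Z$, the averaged theory gives~\cite{NAK}
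\begin{equation}
U_D(\xi)\propto\Bigl[D+D_c\sum_k|\hat Z_k|^2(1-\cos2\pi k\xi)\Bigr]^{-1}.
\end{equation}
The phase of each harmonic of $Z$ can be changed freely without affecting $U_D$. One histogram at a known $D$ determines all the others, so varying the noise adds nothing.

Finite impulses act nonlinearly and mix the harmonics. For example, take $2\pi G=a\sin2\pi\phi+b\sin(4\pi\phi+\theta)$ with small $a$ and $b$. To second order, $F_{10}=-a/2-(ab/4)e^{-i\theta}$, and Eq.~(\ref{largeD}) gives
\begin{equation}
\lim_{D\to\infty}\frac{u_1}{R_1}=\frac{a^2}{4}(1+b\cos\theta)+O\bigl((|a|+|b|)^4\bigr).
\end{equation}
The quadratic term contains only the power spectrum, as for Gaussian drive. The relative phase first enters at third order. It does so through $\cos\theta$, in agreement with the reflection in Eq.~(\ref{equiv}), which sends $\theta$ to $-\theta$.

\section{Summary}

We have proved that, in the averaged model of Arai and Nakao with impulses of one kind, the stationary distributions over a range of noise intensities determine an analytic periodic PRC among such curves, up to shifts and a reflection. This holds for impulses of any strength when there is a dead time, which covers the fixed-variance equation solved in Ref.~\cite{AN}. It holds without a dead time when $1+G'>0$. It can fail for a single noise intensity, and for PRCs that are only infinitely differentiable.

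These are uniqueness results for exact data. We have not estimated the effect of sampling errors or of corrections to the averaging. Our proof also leaves open exactly exponential intervals when the phase map has a critical point, type 0 maps outside the class treated above, and impulses of random intensity.

\end{document}
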